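# CAN A NONLINEAR REPRESENTATION BE SHARED ACROSS DIFFUSION NOISE LEVELS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes denoisers of a distribution act coordinatewise in one orthogonal frame exactly when it has orthogonal independent components. We ask what changes if the frame is replaced by a nonlinear encoder and decoder. We give a complete answer for piecewise smooth representations of any width whose codes do not leak the noise level. Such a representation exists on an interval of noise levels if and only if the data split orthogonally into independent scalars and one further independent block *supported on a sphere*. Dependence inside that block is arbitrary. Whenever a representation exists, there is one with an orthogonal linear encoder that works at every noise level. For bounded data and linear encoders, two noise levels already force this structure. Both restrictions are needed. A hierarchical renormalization fixed point gives an unbounded counterexample, and nonlinear encoders fit every finite dataset at any two sufficiently high noise levels.

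## 1 INTRODUCTION

Let $Y_t=X+tG$ with $G\sim\mathcal N(0,I_n)$, and let $f_t(y)=\mathbb E[X\mid Y_t=y]$. Anonymous (2027) shows that the denoisers take the form $f_t(y)=Um_t(U^\top y)$, with $U$ orthogonal and $m_t$ coordinatewise, precisely when $U^\top X$ has independent coordinates. This excludes most distributions, but it also limits the shared part of the model to a rotation. The natural enlargement is

$$f_t=H\circ m_t\circ E,\qquad [m_t(u)]_i=m_{i,t}(u_i),\tag{1}$$

where the encoder $E$ and decoder $H$ are nonlinear and do not depend on $t$. Our question is: *which distributions become shareable once the representation may be nonlinear?*

One might expect nearly all of them. At a single noise level, (1) holds trivially with $H=f_t$. Moreover, any law with a density can be mapped nonlinearly to independent coordinates (Hyvärinen & Pajunen, 1999).

We show instead that nonlinearity adds exactly one mechanism. If $\|X-c\|$ is constant, the quadratic term of the Gaussian likelihood cancels, and

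$$f_t(y)=H\big((y-c)/t^2\big),\qquad H(u)=\nabla\log\mathbb E\,e^{u\cdot X}.\tag{2}$$

This cancellation is known, and Wu et al. (2026) build a diffusion language model on it. We prove that every shareable law is assembled from (2) and independence.

**Contributions.**

1. **Nonlinear characterization.** We classify the laws that admit (1) on an interval of noise levels without passing $t$ to the decoder. A nonlinear encoder never enlarges the class, and a nonlinear decoder adds only spheres.
2. **Two-noise characterization.** For bounded data and linear encoders, any two noise levels determine the answer for the whole path. We also give a commutation certificate.
3. **Limits of two noise levels.** We construct counterexamples when either boundedness or linearity of the encoder is dropped.

## 2 Related Work

**Shared frames and ICA.** The closest result is the one-noise characterization of Anonymous (2027), which treats $E=U^\top$ and $H=U$. It builds on Hessian criteria for factorization (Lin, 1997; Theis, 2004). These criteria do not apply directly to (1), because the decoder can absorb any single denoiser. We use a Hessian symmetry argument of the same kind, after proving that the encoder can be taken linear.

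**Denoisers without noise conditioning.** Wu et al. (2026) prove (2) for unit-norm embeddings and point to related work of Sekimoto on classical spins. We claim no novelty for (2), nor for the elementary fact that this particular rescaling works only on a sphere. Our converse covers all coordinatewise modulations in all regular encoders. Sahraee-Ardakan et al. (2026) study an approximate mechanism, in which a high-dimensional input itself reveals its noise level.

**Reuse at two noise levels.** Liu (2026) proves that no single regularizer reproduces the posterior means of a nondegenerate bounded prior at two noise levels. Our two-noise proof borrows Liu's comparison of conjugate potentials at a common posterior mean, and the idea of approaching a farthest point of the support. Our equation is different and has nontrivial solutions. Classifying them requires an additional curvature estimate.

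## 3 Independence and Constant Norm Characterize Nonlinear Sharing

Assume $\mathbb E\|X\|^2<\infty$. The denoiser depends only on the projection of its input onto the affine hull of the support. We take this hull as the ambient space $\mathbb R^n$, so $\Sigma=\mathrm{Cov}(X)$ is invertible.

**Shared representations.** A *shared representation* on a set of noise levels is a factorization (1) at those levels, with $E:\mathbb R^n\to\mathbb R^k$ and each $m_{i,t}$ injective on $E_i(\mathbb R^n)$. The width $k$ is any finite number. The *codes* at level $t$ form the set $\mathcal Z_t=m_t(E(\mathbb R^n))$.

The representation is *regular* if $H$ is locally Lipschitz and each $m_t\circ E$ is piecewise $C^1$. Here piecewise $C^1$ means locally Lipschitz and, near every point, a pointwise selection from finitely many $C^1$ maps. Networks with smooth or ReLU activations qualify.

**Leaking the noise level.** One spare coordinate makes (1) vacuous: take $E(y)=(y,0)$, $m_t(y,u)=(y,u+t)$ and $H(y,t)=f_t(y)$. The decoder is then time-conditioned. To exclude this, call a representation on an open interval $I$ *leak-free* if

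$$\{t\in I:u\in\mathcal Z_t\}\quad\text{is open for every }u\in\mathbb R^k.\tag{3}$$

Thus a code that occurs at one level also occurs at nearby levels. This is automatic if $H$ is injective on the codes. It is also automatic at the minimal width $k=n$ when $(t,y)\mapsto m_t(E(y))$ is continuous (Appendix A.1).

**Theorem 3.1 (Nonlinear characterization).** *The following are equivalent.*

- *(i) In some orthonormal coordinates, $X=(\Psi_1,\dots,\Psi_r,Z)$, where the scalars $\Psi_i$ and the vector $Z$ are mutually independent, and $\|Z-c\|$ is almost surely constant for some $c$. Either the scalars or $Z$ may be absent.*
- *(ii) There is a regular leak-free shared representation on some nonempty open interval of noise levels.*
- *(iii) There is a shared representation on $(0,\infty)$ with $E$ an orthogonal matrix, each $m_t$ analytic, and $H$ analytic and injective.*

The substantial implication is (ii)$\Rightarrow$(i). The maps

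$$g_{s,t}=f_s^{-1}\circ f_t\tag{4}$$

match inputs that have the same denoised value, and so eliminate the decoder. Under (ii), they carry level sets of each feature $E_i$ to level sets. A flow-invariance argument extends this property from the interval to all noise levels, although $E$ need not be analytic.

As $t\to\infty$, the denoiser compresses every bounded set toward $\mathbb EX$. Magnifying this limit shows that $n$ features have flat level sets on an open set. Analyticity then makes every $g_{s,t}$ coordinatewise in one linear coordinate system. Finally, symmetry of the Bayes Jacobian forces dependent coordinates to share a single rescaling, which is possible at all levels only for spheres and isotropic Gaussians. Appendix A gives the proof.

**Corollary 3.2 (What nonlinearity adds).**

- *(a) If $X$ has a density, then (ii) holds exactly when $X$ has orthogonal independent components.*
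- *(b) If $f_t=E^{-1}\circ m_t\circ E$ on an open interval, for a $C^1$ diffeomorphism $E$ of $\mathbb R^n$, then $X$ has orthogonal independent components.*
- *(c) Draw $N$ points independently from a density on $\mathbb R^d$, $d\ge2$. Almost surely, their empirical law satisfies (ii) if and only if $N\le d+1$.*
- *(d) Suppose (i) fails, and a shared representation on an open interval has a $C^1$ decoder and a real-analytic code map $(t,y)\mapsto m_t(E(y))$. Then this map is an immersion almost everywhere, so the code locally determines $t$.*

**Consequence for latent representations.** For orthogonal frames, total correlation measures the cost of coordinatewise denoising (Anonymous, 2027, Theorem 4.1). With a nonlinear decoder it no longer does. Every law on $\{-1,1\}^n$ is exactly shareable. So is the uniform law on a sphere in dimension at least two, whose total correlation is infinite in every frame. By (a), adding any isotropic Gaussian jitter to these laws removes the advantage of nonlinearity.

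## 4 Two Noise Levels Suffice for Linear Encoders

One noise level imposes no condition on (1). For bounded data and a linear encoder, a second level imposes the full condition.

**Theorem 4.1 (Two-noise characterization).** *Let $X$ be bounded and fix $0<s<t$. The conditions of Theorem 3.1 are equivalent to each of the following.*

- *(iv) There is a shared representation on $\{s,t\}$ with $E$ linear and $H$ injective on $\mathcal Z_s\cup\mathcal Z_t$.*
- *(v) The matrices $Df_s(y')^{-1}Df_t(y)$, over all pairs with $f_s(y')=f_t(y)$, commute with one another.*

Condition (iv) requires no regularity of $m_s$, $m_t$ or $H$. Condition (v) refers to no representation at all. Commutation of the Jacobians themselves characterizes independent components (Anonymous, 2027, Proposition B.2). Commutation of their ratios at matched inputs admits exactly one additional spherical block.

The proof, in Appendix B, reduces each dependent block to an equation with a scale parameter $a\ge1$. The value $a=1$ gives a sphere. For integer $a>1$, the equation says that lowering the noise has the same effect as averaging $a$ independent posterior samples. We show that no $a>1$ is compatible with bounded support.

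## 5 Why Two Noise Levels Can Fail

Without boundedness, the averaging equation has non-Gaussian solutions. For $a=2$, it is a fixed-point equation of the type arising in Dyson's hierarchical model (Dyson, 1969; Bleher & Sinai, 1975). As in that literature, we find solutions branching from the Gaussian one.

**Proposition 5.1 (Boundedness is needed).** *There are a law on $\mathbb R^2$, with a positive density and Gaussian tails, and a level $s>0$ such that*

$$f_{\sqrt3\,s}(y)=f_s(2y/3)\qquad\text{for all }y,$$

*although condition (i) fails.*

This law satisfies (iv) with the identity encoder. By Theorem 3.1, it has no regular leak-free representation on any interval.

**Proposition 5.2 (Linearity is needed).** *For every finitely supported law there is $t_*$ such that, whenever $t_*\le s<t$, a shared representation on $\{s,t\}$ exists with $E$ a $C^1$ diffeomorphism of $\mathbb R^n$, with $m_s,m_t$ linear, and with $H$ injective and $C^1$.*

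Both propositions are proved in Appendix C.

## 6 Discussion and Conclusion

Exact leak-free sharing has two sources, independence and constant norm. Neither the depth nor the width of a regular encoder creates a third.

Some regularity is necessary. Every rotation-invariant law satisfies (1) with the polar encoder $E(y)=(\|y\|,y/\|y\|)$, $E(0)=0$, which is discontinuous at just one point. We have not determined whether continuity alone suffices in Theorem 3.1, or whether three noise levels suffice in Theorem 4.1 for unbounded data. Our results concern exact Bayes denoisers with one noise-dependent layer. They give no lower bound on the error of an approximate representation.

## A Proof of the Nonlinear Characterization

### A.1 Preliminaries

Let $\mu$ be the law of $X$, and let $\Omega$ be the interior of the convex hull of its support. Then $\mathbb EX\in\Omega$. For $\lambda>0$, define the probability measure $\mu_\lambda\propto e^{-\lambda\|x\|^2/2}\mu$ and

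$$K_\lambda(\theta)=\log\mathbb E\,e^{\theta\cdot X-\lambda\|X\|^2/2}.$$

Thus $f_t(y)=\nabla K_\lambda(\lambda y)$ with $\lambda=t^{-2}$. The function $K$ is finite, jointly real-analytic and jointly convex in $(\theta,\lambda)$. Its Hessian in $\theta$ is a positive definite covariance matrix.

For a minimal exponential family with everywhere finite log-partition function, the mean map is a diffeomorphism onto the interior of the convex hull of the support (Barndorff-Nielsen, 1978, Theorem 9.2). Hence every $f_t$ is an analytic diffeomorphism from $\mathbb R^n$ onto the same set $\Omega$. The maps (4) are therefore analytic diffeomorphisms of $\mathbb R^n$, and they form the flow of a jointly analytic vector field:

$$\partial_sg_{s,t}=\xi_s\circ g_{s,t},\qquad \xi_s=-(Df_s)^{-1}\partial_sf_s.\tag{5}$$

Let $S_\lambda$ be the convex conjugate of $K_\lambda$, restricted to $\Omega$. Put $v_\lambda=\operatorname{tr}\big[(\nabla^2S_\lambda)^{-1}\big]$, the total variance of the posterior with a given mean. The envelope theorem gives

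$$\partial_\lambda S_\lambda(x)=\tfrac12\big(\|x\|^2+v_\lambda(x)\big).\tag{6}$$

Since $-S_\lambda(x)=\inf_\theta[K_\lambda(\theta)-\theta\cdot x]$ is convex in $\lambda$, the variance $v_\lambda(x)$ is nonincreasing in $\lambda$. For bounded priors, these two facts appear in Liu (2026).

**Two sufficient conditions for (3).** If $H$ is injective on the codes, then $f_s\circ g_{s,t}=f_t$ gives $m_s\circ E\circ g_{s,t}=m_t\circ E$, so all $\mathcal Z_t$ coincide. If $k=n$ and the code map is jointly continuous, then $(t,y)\mapsto(t,m_t(E(y)))$ is a continuous injection of $I\times\mathbb R^n$ into $\mathbb R^{n+1}$. Its image is open by invariance of domain, which gives (3).

### A.2 From an interval to the full path

Let $g_{s,t}$ and $\xi_s$ act on pairs $(y,y')\in\mathbb R^{2n}$ componentwise. The next lemma combines the nearest-point argument of Bony (1969) with analyticity in the noise level.

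**Lemma A.1 (Propagation).** *Let $\mathcal R\subset\mathbb R^{2n}$ be nonempty and closed, and let $I$ be a nonempty open interval. Suppose that for every $p\in\mathcal R$ and $t\in I$, we have $g_{s,t}(p)\in\mathcal R$ for all $s$ near $t$. Then $g_{s,t}(\mathcal R)\subset\mathcal R$ for all $s,t>0$.*

*Proof.* Take any $q\in\mathbb R^{2n}$ and a nearest point $p\in\mathcal R$. For $t\in I$, the function $s\mapsto\|q-g_{s,t}(p)\|^2$ has a local minimum at $s=t$. Hence

$$\langle q-p,\xi_t(p)\rangle=0.\tag{7}$$

The left side is analytic in $t$, so (7) holds for every $t>0$.

Now fix $p_0\in\mathcal R$ and $t>0$. Put $q(s)=g_{s,t}(p_0)$ and $d(s)=\operatorname{dist}(q(s),\mathcal R)^2$. The function $d$ is locally Lipschitz. Suppose it is differentiable at $s$, and let $p$ be a nearest point to $q(s)$. Then $\|q(\cdot)-p\|^2$ touches $d$ from above at $s$, so (7) gives

$$d'(s)=2\big\langle q(s)-p,\ \xi_s(q(s))-\xi_s(p)\big\rangle.$$

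On a compact range of $s$, both $q(s)$ and $p$ stay bounded. Thus $|d'|\le Cd$ almost everywhere on that range. Since $d(t)=0$, Grönwall's inequality gives $d\equiv0$. □

### A.3 Linearizing the encoder

**Lemma A.2.** *Under (ii), there is an invertible matrix $A$ such that $A\circ g_{s,t}\circ A^{-1}$ is coordinatewise for all $s,t>0$.*

*Proof.* Fix $t_0\in I$, and set $z=m_{t_0}\circ E$ and $w=z\circ f_{t_0}^{-1}$. By injectivity of $m_{i,t_0}$,

$$\mathcal R_i:=\{(y,y'):E_i(y)=E_i(y')\}=\{(y,y'):z_i(y)=z_i(y')\}.$$

This set is closed because $z$ is continuous.

**Invariance of level sets.** Let $(y,y')\in\mathcal R_i$ and $t\in I$. For $s$ near $t$, condition (3) provides $\tilde y$ with $m_s(E(\tilde y))=m_t(E(y))$. Applying $H$ shows that $\tilde y=g_{s,t}(y)$. The same holds for $y'$. The two codes have equal $i$th entries, so injectivity of $m_{i,s}$ gives $g_{s,t}(y,y')\in\mathcal R_i$.

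By Lemma A.1, every $g_{s,t}$ preserves $\mathcal R_i$. Since $w\circ f_t=z\circ g_{t_0,t}$, we obtain

$$z_i(y)=z_i(y')\ \Longrightarrow\ w_i(f_t(y))=w_i(f_t(y'))\qquad\text{for all }t>0.\tag{8}$$

**The infinite-noise limit.** Write $\bar x=\mathbb EX$. The posterior weights $e^{-\|X-y\|^2/(2t^2)}$ are at most one and tend to one as $t\to\infty$. Dominated convergence gives, locally uniformly in $y$,

$$f_t(y)\to\bar x,\qquad t^2Df_t(y)=\mathrm{Cov}(X\mid Y_t=y)\to\Sigma.\tag{9}$$

On the closed unit ball, define

$$W_t(y)=t^2\big[w(f_t(y))-w(f_t(0))\big].$$

For large $t$, these maps are uniformly Lipschitz and vanish at zero. Along some sequence $t\to\infty$, they converge uniformly to a map $W$.

We have $H\circ w=\mathrm{id}$, and $H$ is $L$-Lipschitz near $w(\bar x)$ for some $L$. With (9), this yields $\|\Sigma(y-y')\|\le L\|W(y)-W(y')\|$. So $W$ is injective.

Near $\bar x$, the map $w$ is a selection from $C^1$ maps $w^1,\dots,w^J$. Pass to a subsequence along which each offset

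$$\beta^j_t=t^2\big[w^j(f_t(0))-w(f_t(0))\big]$$

either converges to some $\beta^j$ or tends to infinity in norm. Fix $y$. Some index $j$ is selected at $f_t(y)$ infinitely often, and along those levels (9) gives

$$W_t(y)=\beta_t^j+Dw^j(\bar x)\Sigma y+o(1).$$

This offset cannot tend to infinity, so $W(y)=\beta^j+Dw^j(\bar x)\Sigma y$.

The ball is therefore covered by finitely many closed sets on which $W$ is affine. One of them contains an open ball $O$. The linear part of $W|_O$ has rank $n$ because $W$ is injective. After relabeling, its first $n$ rows $\ell_1,\dots,\ell_n$ form an invertible matrix $A$.

**Flat level sets.** We claim that for $i\le n$ and $y,y'\in O$,

$$z_i(y)=z_i(y')\iff\ell_i\cdot y=\ell_i\cdot y'.\tag{10}$$

The forward implication is the limit of (8). For the converse, suppose $\ell_i\cdot y=\ell_i\cdot y'$ but $z_i(y)<\zeta<z_i(y')$. Choose a small vector $e$ with $\ell_i\cdot e\ne0$. By continuity, $z_i$ takes the value $\zeta$ on both segments $[y,y']$ and $[y+e,y'+e]$. The functional $\ell_i$ has different constant values on these segments, contradicting the forward implication.

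Finally, fix $t$ and a smaller closed ball $O'\subset O$. For $s$ near $t$, we have $g_{s,t}(O')\subset O$. By (10) and invariance of $\mathcal R_i$, the value $\ell_i\cdot g_{s,t}(y)$ depends only on $\ell_i\cdot y$ for $y\in O'$. Thus the off-diagonal derivatives of $Ag_{s,t}A^{-1}$ vanish on an open set, and hence everywhere by analyticity.

Coordinatewise diffeomorphisms form a group, so the property just proved defines an equivalence relation between levels $s$ and $t$. Its classes are open and $(0,\infty)$ is connected. It therefore holds for all $s,t$. □

### A.4 Splitting into orthogonal blocks

**Lemma A.3.** *Let $s\ne t$, $\lambda=t^{-2}$ and $\lambda'=s^{-2}$. Suppose $Ag_{s,t}A^{-1}$ is coordinatewise for an invertible $A$. Then $X$ has independent projections onto the subspaces of an orthogonal decomposition determined by $A$ and $\lambda$. On each subspace of dimension at least two, the conjugate potentials of the projected law satisfy*

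$$\nabla S_{\lambda'}=a\nabla S_\lambda+b\tag{11}$$

*for a scalar $a>0$ and a vector $b$. If $a=1$, that projected law is supported on a sphere.*

*Proof.* Let $\ell_i$ be the rows of $A$, and write $X=\sum_i\Psi_i\ell_i$. With $\zeta=A\theta$, we have $\theta\cdot X=\zeta\cdot\Psi$. Put $\tilde K_\lambda(\zeta)=K_\lambda(A^{-1}\zeta)$. The diffeomorphism $\phi(\zeta)=\lambda'Ag_{s,t}(A^{-1}\zeta/\lambda)$ is coordinatewise and satisfies $\nabla\tilde K_{\lambda'}\circ\phi=\nabla\tilde K_\lambda$. Differentiating and using symmetry of Hessians,

$$\partial_{ij}\tilde K_\lambda(\zeta)=\partial_{ij}\tilde K_{\lambda'}(\phi(\zeta))\,\phi_j'(\zeta_j)=\partial_{ij}\tilde K_{\lambda'}(\phi(\zeta))\,\phi_i'(\zeta_i).\tag{12}$$

Join $i\ne j$ by an edge if $\partial_{ij}\tilde K_\lambda\not\equiv0$. Since no $\phi_i'$ vanishes, $\lambda'$ defines the same graph. On an edge, analyticity makes the left side of (12) nonzero on a dense set. Thus $\phi_i'(\zeta_i)=\phi_j'(\zeta_j)$ for all $\zeta$, and both are constant. On each connected component with at least two vertices, the $\phi_i$ are therefore affine with a common slope $a$.

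**Orthogonality.** For a component $B$, let $V_B=\operatorname{span}\{\ell_i:i\in B\}$ and $X_B=\sum_{i\in B}\Psi_i\ell_i$. Both $\tilde K_\lambda$ and $\tilde K_{\lambda'}$ are sums over components. Hence the $X_B$ are independent under both $\mu_\lambda$ and $\mu_{\lambda'}$. The density of one product measure with respect to an equivalent product measure factorizes. Since $\lambda\neq\lambda'$, it follows that $\|X\|^2=\sum_Bq_B(X_B)$ almost surely, for some functions $q_B$.

Take independent $X,X'\sim\mu_\lambda$ and distinct components $B,C$. Replacing block $B$, block $C$, or both by the corresponding blocks of $X'$ preserves the law of $X$. The alternating sum of the four resulting identities is

$$2\langle X_B-X_B',\,X_C-X_C'\rangle=0.$$

Squaring and taking expectations gives $\operatorname{tr}[\mathrm{Cov}(X_B)\mathrm{Cov}(X_C)]=0$. These covariances have ranges $V_B$ and $V_C$, so $V_B\perp V_C$. Consequently $\mu\propto e^{\lambda\|x\|^2/2}\mu_\lambda$ is also a product over the $V_B$.

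**The block equation.** The potentials now split over the $V_B$, and $(\ell_i\cdot\theta)_{i\in B}$ are linear coordinates on $V_B$. For $|B|\ge2$, the potentials of that block satisfy $\nabla K_{\lambda'}(a\theta+b)=\nabla K_\lambda(\theta)$, which is (11). Positivity of the Hessians gives $a>0$.

If $a=1$, then $K_{\lambda'}(\theta+b)-K_\lambda(\theta)$ is constant. By uniqueness of Laplace transforms, $b\cdot x-(\lambda'-\lambda)\|x\|^2/2$ is almost surely constant on the block. This is the equation of a sphere. □

### A.5 Proof of Theorem 3.1

**(i)⇒(iii).** Let $E$ pass to the given coordinates. On each scalar coordinate, let $m_{i,t}$ be the Bayes denoiser of $\Psi_i$, which is analytic and strictly increasing, and let $H$ be the identity. On the spherical block, $\|Z\|^2-2c\cdot Z$ is constant, so (2) holds. Its decoder is analytic, and it is injective because it is the gradient of a strictly convex function.

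**(iii)⇒(ii).** The representation is regular, and it is leak-free by Appendix A.1.

**(ii)⇒(i).** Fix $\lambda_0$. By Lemmas A.2 and A.3, $X$ splits into independent orthogonal blocks. On each block of dimension at least two,

$$\nabla S_\lambda=a(\lambda)\nabla S_{\lambda_0}+b(\lambda)\qquad\text{for all }\lambda>0.$$

The function $a$ is smooth, being a ratio of Hessians at a fixed point, and $a(\lambda_0)=1$. If $a\equiv1$, the block lies on a sphere by Lemma A.3.

Otherwise choose $\lambda_1$ with $a(\lambda_1)\ne1$. We have $v_\lambda=v_{\lambda_0}/a(\lambda)$. Taking the Hessian of (6) in $x$ gives

$$a(\lambda)a'(\lambda)\nabla^2S_{\lambda_0}-a(\lambda)I=\tfrac12\nabla^2v_{\lambda_0}.$$

The right side does not depend on $\lambda$. Subtracting the identities at $\lambda_1$ and $\lambda_0$ yields $\kappa\nabla^2S_{\lambda_0}=(a(\lambda_1)-1)I$ for a constant $\kappa$, which cannot be zero. Hence $\nabla^2K_{\lambda_0}$ is a constant multiple of the identity. On this block, $\mu_{\lambda_0}$ is an isotropic Gaussian, and therefore so is $\mu$. The block splits into independent scalars.

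All remaining blocks of dimension at least two lie on spheres. Their concatenation $Z$ also lies on a sphere, which proves (i). □

### A.6 Proof of Corollary 3.2

**(a)** A spherical block would confine $X$ to a Lebesgue null set.

**(b)** This representation is regular and has an injective decoder. In the proof of Lemma A.2, we now have $w=E$ on $\Omega$, so $W_t(y)\to Ay$ for every $y\in\mathbb R^n$, where $A=DE(\bar x)\Sigma$. Thus (10) holds on all of $\mathbb R^n$, and the level sets of $E_i$ are those of $\ell_i$.

Since $E_i\circ f_t=m_{i,t}\circ E_i$, the map $Af_tA^{-1}$ is coordinatewise. The Jacobians $Df_t(y)$ therefore commute. Pairwise commuting Bayes Jacobians at one level imply orthogonal independent components (Anonymous, 2027, Proposition B.2).

**(c)** For $N\le d+1$, the points are almost surely affinely independent, so they lie on a sphere in their affine hull. For $N\ge d+2$, they almost surely span $\mathbb R^d$ affinely, lie on no common sphere, and contain no three points forming a right angle. The last property excludes every nontrivial orthogonal product, so (i) fails.

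**(d)** Write $Q(t,y)=m_t(E(y))$. Since $H\circ Q=f_t$, the matrix $D_yQ$ has rank $n$. Suppose all minors of $DQ$ of order $n+1$ vanish identically. Then $\partial_tQ+D_yQ\,\eta=0$ for some $\eta(t,y)$. Applying $DH$ and comparing with (5) gives $\eta=\xi_t(y)$.

It follows that $Q(s,g_{s,t}(y))$ is constant in $s$. The representation is then leak-free, contradicting Theorem 3.1. So some minor is a nonzero analytic function, and it vanishes only on a null set. □

## B Proof of the Two-Noise Characterization

Condition (iii) implies (iv) by restriction. The matrices in (v) are exactly the Jacobians $Dg_{s,t}(y)$.

**(iv)⇒(v).** Since $f_t$ is injective, $E$ has rank $n$. Let $A$ consist of $n$ independent rows of $E$. Injectivity of $H$ gives $m_s\circ E\circ g_{s,t}=m_t\circ E$. Injectivity of each $m_{i,s}$ then shows that $Ag_{s,t}A^{-1}$ is coordinatewise. Hence the Jacobians commute.

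**(v)⇒(i).** Each $Dg_{s,t}(y)$ is a product of two positive definite matrices, so it is diagonalizable over $\mathbb R$. A commuting family of such matrices has a common real eigenbasis, and Lemma A.3 applies. It remains to prove $a=1$ in (11), so we work within one block.

Let $\delta=\lambda'-\lambda>0$. From $v_{\lambda'}=v_\lambda/a\le v_\lambda$, we get $a\ge1$. Suppose $a>1$, and define

$$\Phi(x)=S_{\lambda'}(x)-S_\lambda(x)-\tfrac\delta2\|x\|^2.$$

Integrating (6) gives $0<\Phi\le\delta v_\lambda/2$. Every eigenvalue of $(\nabla^2S_\lambda)^{-1}$ is at most its trace $v_\lambda$, so (11) gives

$$\nabla^2\Phi=(a-1)\nabla^2S_\lambda-\delta I\ \succeq\ \Big(\frac{a-1}{v_\lambda}-\delta\Big)I.$$

Let $x_*$ be a support point of maximal norm $R$, and let $e$ be the unit vector from $x_*$ toward the mean. For small $r>0$, the point $x_r=x_*+re$ lies in $\Omega$, and

$$v_\lambda(x_r)\le R^2-\|x_r\|^2\le2Rr.$$

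Thus $\varphi(r)=\Phi(x_r)$ satisfies

$$0<\varphi(r)\le\delta Rr,\qquad\varphi''(r)\ge\frac{a-1}{2Rr}-\delta.$$

Integrating the second inequality from $r$ to a fixed $r_0$ shows that $\varphi'(r)\to-\infty$ as $r\downarrow0$. Since $\varphi(0+)=0$, the function $\varphi$ is negative near zero, contradicting the first inequality. Hence $a=1$, every block of dimension at least two lies on a sphere, and (i) follows. □

## C Proofs of the Counterexamples

### C.1 Proof of Proposition 5.1

We use the following theorem of Crandall & Rabinowitz (1971). Let $\mathcal W$ be a Banach space, and let $F(\tau,u)\in\mathcal W$ be $C^2$ near $(\tau_0,0)\in\mathbb R\times\mathcal W$, with $F(\tau,0)=0$. Suppose $\partial_uF(\tau_0,0)$ has one-dimensional kernel $\mathbb Ru_0$, and its range has codimension one and excludes $\partial_\tau\partial_uF(\tau_0,0)u_0$. Then $F$ has a curve of zeros $(\tau_0+o(1),\ \epsilon u_0+o(\epsilon))$ as $\epsilon\to0$.

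**A periodic fixed point.** Let $\Lambda\subset\mathbb R^2$ be the triangular lattice whose six shortest vectors have length one. Its other nonzero vectors have squared length at least three. Write $e_k(x)=e^{ik\cdot x}$.

Let $\mathcal W$ consist of the functions $\sum_{k\in\Lambda}h_ke_k$ whose coefficients are real, summable and invariant under rotation by $60^\circ$. With the $\ell^1$ norm, this is a Banach algebra of real functions. Define

$$B_\tau(h,h')(x)=\mathbb E\big[h(x+\sqrt{2\tau}\,G)\,h'(x-\sqrt{2\tau}\,G)\big].$$

Since $B_\tau(e_k,e_l)=e^{-\tau\|k-l\|^2}e_{k+l}$, this is a bounded bilinear map on $\mathcal W$, smooth in operator norm for $\tau>0$.

Set $F(\tau,u)=1+u-B_\tau(1+u,1+u)$. Its linearization at $u=0$ multiplies the $k$th coefficient by $1-2e^{-\tau\|k\|^2}$. At $\tau_0=\log2$, the multiplier vanishes for $\|k\|=1$ and has modulus at least $3/4$ otherwise. The kernel is therefore spanned by $u_0=\sum_{\|k\|=1}e_k$, and the range consists of the functions without this mode. Also $\partial_\tau\partial_uF(\tau_0,0)u_0=u_0$. For small $\epsilon\ne0$, we obtain $\tau>0$ and a positive function

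$$h=1+\epsilon u_0+o(\epsilon),\qquad B_\tau(h,h)=h.$$

**The prior.** Put $\gamma=1/(4\tau)$, and let $\mu$ have density proportional to $h(x)e^{-\gamma\|x\|^2/4}$. Take $\lambda=\gamma/2$ and $\lambda'=3\gamma/2$. The average of two independent samples from $\mu_\lambda$ has density proportional to

$$e^{-\gamma\|x\|^2}\int h(x+u)h(x-u)e^{-\gamma\|u\|^2}\,du\ \propto\ h(x)e^{-\gamma\|x\|^2}.$$

This is $\mu_{\lambda'}$. Hence $K_{\lambda'}(2\theta)-2K_\lambda(\theta)$ is constant, and $\nabla K_{\lambda'}(2\theta)=\nabla K_\lambda(\theta)$. With $s=(\lambda')^{-1/2}$, this is the claimed identity.

**Failure of (i).** Since $\mu$ has a density, (i) would require independence in an orthonormal frame $(b_1,b_2)$. Then $\partial_{b_1}\partial_{b_2}\log h=0$ in distributions. But $\log h=\epsilon u_0+o(\epsilon)$ has nonzero Fourier coefficients at all six shortest vectors. Each would have to satisfy $(k\cdot b_1)(k\cdot b_2)=0$, which is impossible for three distinct directions. □

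### C.2 Proof of Proposition 5.2

Holding $\nabla K_\lambda(\theta)$ fixed as $\lambda$ varies gives

$$\frac{d\theta}{d\lambda}=c(\theta,\lambda):=\mathrm{Cov}(X)^{-1}\,\mathrm{Cov}\big(X,\|X\|^2/2\big),$$

where the covariances use weights proportional to $\mu(\{x\})e^{\theta\cdot x-\lambda\|x\|^2/2}$. Thus $c$ is the slope of the weighted affine regression of $\|x\|^2/2$ on $x$.

By Cramer's rule and the Cauchy–Binet formula, such a slope is an average of interpolating slopes (see Ben-Tal & Teboulle, 1990):

$$c=\sum_\sigma\pi_\sigma c_\sigma,\qquad\pi_\sigma\propto\operatorname{vol}(\sigma)^2\prod_{x\in\sigma}\mu(\{x\})e^{\theta\cdot x-\lambda\|x\|^2/2}.$$

Here $\sigma$ ranges over nondegenerate $n$-simplices with vertices in the support, and $c_\sigma$ is the circumcenter. It follows that $D_\theta c=\mathrm{Cov}_\pi(c_\sigma,\sum_{x\in\sigma}x)$. There are finitely many simplices, so $\|D_\theta c\|\le M$ uniformly, for some $M>0$.

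Let $t_*=\sqrt{3M}$ and $t_*\le s<t$. Put $\lambda=t^{-2}$, $\lambda'=s^{-2}$, $\delta=\lambda'-\lambda$ and $g=g_{s,t}$. The flow above sends $\lambda y$ to $\lambda'g(y)$. By Grönwall's inequality, all singular values of $Dg$ lie between

$$\alpha=\frac\lambda{\lambda'}e^{-M\delta}\qquad\text{and}\qquad\beta=\frac\lambda{\lambda'}e^{M\delta}.$$

Since $3M\delta\le\delta/\lambda'<\log(\lambda'/\lambda)$, we have $\beta<1$ and $\beta^2<\alpha$.

We now apply the classical linearization of a contraction (see Sternberg, 1957). Let $y_0$ be the fixed point of $g$. Put $B=Dg(y_0)$ and $T_j=B^{-j}(g^j-y_0)$, where $g^j$ is the $j$th iterate. On compact sets,

$$DT_{j+1}-DT_j=B^{-j-1}\big(Dg\circ g^j-B\big)Dg^j=O\big((\beta^2/\alpha)^j\big).$$

As $T_j(y_0)=0$, the maps $T_j$ converge locally in $C^1$ to a map $T$ with $DT(y_0)=I$ and $T\circ g=BT$. It is a diffeomorphism near $y_0$. The identities $T=B^{-j}T\circ g^j$ then make it a diffeomorphism of $\mathbb R^n$.

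The matrix $B$ is a product of two positive definite matrices, so $B=P^{-1}\Delta P$ with $\Delta$ positive and diagonal. Set $E=PT$, $H=f_s\circ E^{-1}$, $m_s=\mathrm{id}$ and $m_t=\Delta$. Then $H\circ m_s\circ E=f_s$ and $H\circ m_t\circ E=f_s\circ g=f_t$. □
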